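# The Critical Penalty of the Alternating Direction Method for Symmetric Rank-One Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating direction method for nuclear norm minimization is applied, with penalty $n^b$, to an incoherent $n\times n$ matrix $uu^T$ of norm one, sampled symmetrically at rate $n^{-\alpha}$, $0<\alpha<1$. It starts from the observed entries and a zero multiplier. Let $\phi(\alpha)=\min\{1/2,\max\{1-2\alpha,\,1/3,\,\alpha/2\}\}$. With probability tending to one, all iterates have rank at most one if $b<\phi(\alpha)$, and some iterate has larger rank if $b>\phi(\alpha)$. Since $\phi$ is not monotone, additional observations can destroy the low rank of the iterates.

**Key Words.** Alternating direction method, Matrix completion, Low-rank iterates, Penalty parameter, Phase transition

## 1 Introduction

First-order methods for matrix optimization spend most of their time on spectral decompositions. They scale to large problems only when few eigenvalues are needed at every iteration.

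Zhang, Ang and Sun [14, Section 4] apply the alternating direction method (ADM) to matrix completion. Only singular values above $1/\beta$ matter, where $\beta$ is the penalty, so they recommend a small $\beta$. They report the rank of the final matrix for several penalties. This leaves a natural question: how large can $\beta$ be before some intermediate iterate has a higher rank than the solution? We answer it, to the exponent, for symmetric rank-one problems.

Let $\mathbb S^n$ be the space of real symmetric matrices. We write $|y|$ for the Euclidean norm and $\|B\|$, $\|B\|_F$, $\|B\|_*$ for the spectral, Frobenius and nuclear norms. For a symmetric 0–1 matrix $A$, let $PB=A\circ B$ be the entrywise product, and let $QB=B-PB$. The problem is

$$\min\ \|X\|_*\quad\text{s.t.}\quad PX=PM,\ X\in\mathbb S^n. \tag{1}$$

Let $M=uu^T$ with $u$ an incoherent unit vector, and let each symmetric pair of entries be observed with probability $p=n^{-\alpha}$. Start ADM from the observed entries and a zero multiplier. We prove that the critical penalty has the exponent

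$$\phi(\alpha)=\min\Big\{\tfrac12,\ \max\big\{1-2\alpha,\ \tfrac13,\ \tfrac\alpha2\big\}\Big\}. \tag{2}$$

| Range of $\alpha$ | $(0,\frac14]$ | $[\frac14,\frac13]$ | $[\frac13,\frac23]$ | $[\frac23,1)$ |
|---|---|---|---|---|
| $n^{\phi(\alpha)}$ | $n^{1/2}$ | $np^2$ | $n^{1/3}$ | $p^{-1/2}$ |

The spectral norm of the sampling noise accounts only for the first column. The other three come from a resonance. The iterates oscillate around $M$, and uneven row sampling turns this into an oscillation of their eigenvector. The square of that oscillation accumulates in the multiplier.

Low-rank iterates were observed numerically by Cai, Candès and Shen [4] for singular value thresholding. ADM for matrix completion is also studied by Chen, He and Yuan [6]. The closest theoretical results known to us are local. Garber [10] and Garber and Kaplan [11] show that gradient and extragradient methods need only low-rank decompositions near a suitably complementary solution. Kang, Jiang and Yang [12] show that ADM for semidefinite programs identifies the rank eventually if its limit is strictly complementary. Chen et al. [7] control the rank of a convex estimator, but not that of the iterates computing it. Our result goes further in two respects. It covers the whole trajectory from a cold start, and it has a matching converse.

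Several tools are borrowed. The Douglas–Rachford form and its Fejér inequality are classical [9], as are its spiral behavior on subspaces [1] and the least-squares dual certificate [5]. Lemma 2.3 uses leave-one-out comparisons [7, 8] and tree polynomials of the kind found in [2]. We combine them into a single Hilbert norm, in which energy estimates hold over an infinite horizon.

Section 2 sets up the method and a reference trajectory. Sections 3 and 4 treat penalties below and above the threshold. Section 5 concludes.

## 2 The Algorithm

### 2.1. Review of the Alternating Direction Method

The following assumption holds throughout.

**Assumption 2.1.** *The numbers $\alpha\in(0,1)$ and $b\in\mathbb R$ are fixed, $p=n^{-\alpha}$, $\beta=n^b$, and $n\to\infty$. We have $M=uu^T$ with $u$ deterministic, $|u|=1$ and $\|u\|_\infty\le n^{-1/2+o(1)}$. The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli variables with mean $p$.*

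Put $\tau=1/\beta$. Let $D_\tau$ be the proximal map of $\tau\|\cdot\|_*$. It replaces each eigenvalue $\mu$ by $\operatorname{sign}(\mu)(|\mu|-\tau)_+$. The splitting $X=Y$ of [14] gives the following method.

**Algorithm 2.2. ADM for problem (1).** *Set $Y^0=PM$ and $\lambda^0=0$. For $k=1,2,\dots$:*

*Step 1.* $X^k=D_\tau(Y^{k-1}+\tau\lambda^{k-1})$.

*Step 2.* $Y^k=PM+Q(X^k-\tau\lambda^{k-1})$.

*Step 3.* $\lambda^k=\lambda^{k-1}-\beta(X^k-Y^k)$.

Let $Z^k=Y^{k-1}+\tau\lambda^{k-1}$ and $W^k=Z^k-X^k$, with $Z^0=X^0=0$. Then $\|W^k\|\le\tau$ and $\langle X^k,W^k\rangle=\tau\|X^k\|_*$. Since $Q\lambda^k=0$,

$$Z^k=X^k+W^k,\qquad Z^{k+1}=QX^k+P(W^k+M). \tag{3}$$

If $\Delta$ denotes the difference of any two sequences satisfying (3), expanding squares gives

$$\|\Delta Z^{k+1}\|_F^2\le\|\Delta Z^k\|_F^2-\|P\Delta X^k\|_F^2-2\langle\Delta X^k,\Delta W^k\rangle. \tag{4}$$

Let $q=\|PM\|_F^2=\langle PM,M\rangle$. Apply (4) to the ADM sequence and its shift. Monotonicity of the subdifferential gives $\|Z^{k+1}-Z^k\|_F\le\sqrt q$, and hence

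$$\|X^k-X^{k-1}\|_F\le\sqrt q,\qquad \|P(X^k-M)\|_F\le\sqrt q. \tag{5}$$

The first $k_0=\lfloor\tau/\|PM\|\rfloor$ iterates $X^k$ vanish. We discard them and renumber, so that $X^0=0$ and $Z^1=(k_0+1)PM$. By (3), for $k\ge1$,

$$Z^k=X^{k-1}+PB^k,\qquad B^k=(k_0+k)M-X^{k-1}-\sum_{j<k}X^j. \tag{6}$$

### 2.2. A Norm Adapted to the Sample

Define $RB=PB-qB$, $N=RM$ and $\Pi=I-uu^T$. Since $u^TNu=0$, we can write $Nu=\nu\psi$, where $\nu\ge0$ and $\psi\perp u$ is a unit vector.

We use two concentration inequalities.

- Bernstein's inequality [13]: if $Y_i$ are independent centered symmetric $r\times r$ matrices with $\|Y_i\|\le1$ and $\|\sum\mathbb EY_i^2\|\le1$, then $\Pr(\|\sum Y_i\|\ge s)\le2r\,e^{-s^2/(2+2s/3)}$.
- The convex Poincaré inequality [3, Theorem 3.17]: a convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$.

**Lemma 2.3.** *There are numbers $2\le\Gamma_n=n^{o(1)}$ such that the following holds with probability tending to one. We have $\nu\ge\frac12\sqrt{p/n}$ and $|q-p|\le\Gamma_n\sqrt{p/n}$. Moreover, there is a Hilbert norm $|\cdot|_\diamond\ge|\cdot|$ on $\mathbb R^n$ with $|u|_\diamond\le\sqrt2$ and*

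$$|(R(xy^T))z|_\diamond\le\Gamma_n\sqrt{p/n}\;|x|_\diamond|y|_\diamond|z|_\diamond\quad\text{for all }x,y,z. \tag{7}$$

**Proof.** Let $H=(A-p\mathbf 1\mathbf 1^T)/\sqrt{np}$. Define *words* recursively. The vector $\sqrt n\,u$ is a word of degree 0. If $f,g$ are words, then so are $f\circ g$ and $Hf$, of degrees $\deg f+\deg g+1$ and $\deg f+1$.

Write $\xi\prec1$ if, for all fixed $\delta,D>0$, we have $\xi\le n^\delta$ with probability $1-O(n^{-D})$. Bernstein's inequality gives $\|H\|\prec1$. Let $H^{(i)}$ be $H$ with row and column $i$ set to zero, and let $f^{(i)}$ be the word $f$ formed with $H^{(i)}$. We claim that each fixed word satisfies

$$\|f\|_\infty\prec1,\qquad \max_i|f-f^{(i)}|\prec1.$$

These bounds imply $\|f^{(i)}\|_\infty\prec1$, so they pass to entrywise products. To pass to $Hf$, note that $f^{(i)}$ is independent of row $i$ of $H$. Thus $|(Hf^{(i)})_i|\prec1$ by Bernstein's inequality. Also $|H(f-f^{(i)})|\prec1$, so $|(Hf)_i|\prec1$. Finally,

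$$|(H-H^{(i)})f^{(i)}|\le|(Hf^{(i)})_i|+\|H\|\,|f^{(i)}_i|\prec1.$$

This proves the claim.

Fix $\delta\in(0,1/4]$. Using the finitely many words of degree at most $1/\delta$, define a Hilbert norm by

$$|z|_0^2=\min\Big\{|z_0|^2+\sum_f\mu_f^2:\ z=z_0+\sum_f\mu_f\,n^{-\delta\deg f}f\Big\}.$$

Call the Euclidean unit vectors and the weighted words $n^{-\delta\deg f}f$ *atoms*. The unit ball lies in a constant multiple of their absolutely convex hull.

With probability tending to one, $\|H\|\le n^\delta$ and all words of degree at most $1+2/\delta$ have sup norm at most $n^\delta$. Those of degree above $1/\delta$ then have, after weighting, Euclidean norm at most $n^{-1/2+\delta}\le1$. Checking on atoms gives

$$\|z\|_\infty,\ |Hz|_0\le C_\delta n^\delta|z|_0,\qquad |z\circ z'|_0\le C_\delta n^\delta|z|_0|z'|_0 .$$

Set $|y|_\diamond^2=|y|^2+|\sqrt n\,y|_0^2$. We have $((P-p)(xy^T))z=\sqrt{np}\;x\circ H(y\circ z)$. So (7) holds for $P-p$ in place of $R$, with factor $O(n^{4\delta})$. Taking $x=y=z=u$ bounds $|q-p|$, and (7) follows for $R$. Now let $\delta\to0$ sufficiently slowly.

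For the bound on $\nu$, note that $\nu=|\Pi((P-p)M)u|$. Direct computation gives

$$\mathbb E\nu^2\ge p(1-p)\big(\|u\|_4^4-2\|u\|_4^8\big)\ge(1-o(1))p/n .$$

As a function of the independent entries, $\nu$ is convex and $\sqrt2\|u\|_\infty^2$-Lipschitz. Its variance is therefore at most $n^{-2+o(1)}=o(p/n)$, and Chebyshev's inequality applies. $\Box$

From now on we work on this event with $n$ large, and all arguments are deterministic. We write $f\lesssim g$ if $f\le\Gamma_n^Cg$ for an absolute constant $C$. We write $f\ll g$ if $f\le n^{-c}g$ for some $c>0$ depending only on $\alpha,b$. Both relations are uniform in the iteration index. In particular, $q\sim p$, $\nu\lesssim\sqrt{p/n}\ll p$ and $|\psi|_\diamond\lesssim1$.

Let $[B]$ be the operator norm induced by $|\cdot|_\diamond$, and let

$$\|B\|_\diamond=\inf\Big\{\sum_i|x_i|_\diamond|y_i|_\diamond:\ B=\sum_i x_iy_i^T\Big\}.$$

An operator norm dominates the spectral radius. Hence, for symmetric $B$,

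$$\|B\|\le[B]\le\|B\|_\diamond,\quad \|B\|_*\le\|B\|_\diamond,\quad [RB]\lesssim\nu\|B\|_\diamond,\quad \|PB\|_F\lesssim\sqrt p\,\|B\|_\diamond . \tag{8}$$

The last bound follows from $\|PB\|_F^2=q\|B\|_F^2+\langle RB,B\rangle$.

### 2.3. A Reference Trajectory

Since $\nu\ll p$, a Neumann series solves

$$q(I+uu^T)v+(R(vu^T+uv^T))u=-Nu$$

with $|v|_\diamond\lesssim\nu/p$. Put $S^*=(\tau/q)(M+vu^T+uv^T)$, $W^*=PS^*$ and $Z^*=M+W^*$. Then

$$W^*u=\tau u,\qquad [W^*-\tau M]\lesssim\tau\nu/p\ll\tau, \tag{9}$$

and the constant sequence $(M,W^*,Z^*)$ satisfies (3).

Let $\gamma=(k_0+1-\tau/q)_+$. It lies in $[0,1]$ because $\|PM\|\ge q$. Define $e_0=1$, $c_1=\gamma$ and, for $k\ge1$,

$$e_k=e_{k-1}-qc_k,\qquad c_{k+1}=(1-q)c_k+e_k. \tag{10}$$

With $\bar x_k=1-e_k$, substitution shows that

$$\bar X^k=\bar x_kM,\qquad \bar W^k=W^*+c_kN,\qquad \bar Z^k=\bar X^k+\bar W^k$$

satisfy (3) for $k\ge1$. Henceforth $\Delta$ denotes the ADM sequence minus this one.

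The sequence $\zeta_k=e_k+i\sqrt{q(1-q)}\,c_k$ is geometric with ratio $\sqrt{1-q}\,e^{i\theta}$, where $\sin\theta=\sqrt q$. Also $|\zeta_1|^2=1-q\gamma(2-\gamma)\in[1-q,1]$. Write $k'=\min\{k,1/p\}$. It follows that

$$0\le\bar x_k\le2,\qquad 2\bar x_k\ge1-e_k^2\ge1-(1-q)^{k-1}+q(1-q)c_k^2, \tag{11}$$

$$|c_k|\lesssim p^{-1/2},\quad |c_{k+1}-c_k|\le2,\quad \sum_{j\le k}|c_j|\lesssim\frac{k'}{\sqrt p},\quad \sum_{j\le k}c_j^2\lesssim\frac{k'}p, \tag{12}$$

$$\sum_{k=2}^Kpc_k^2\gtrsim K\quad\text{and}\quad\sum_{k=1}^Ke_k^2\gtrsim K\qquad\text{if }p^{-1/2}\ll K\le1/p. \tag{13}$$

Finally, put $m=\tau/(p\sqrt n)$. Since $\|PM\|\le q+\|N\|$, we have $|k_0+1-\gamma-\tau/q|\le\tau\|N\|/q^2$. By (8), this and the bound on $v$ give the first estimate in

$$\|\Delta Z^1\|_F\lesssim m,\qquad \|Z^1-Z^*\|_F^2-1\lesssim p+m^2. \tag{14}$$

For the second, write $Z^1-Z^*=-M+G$ with $G=\gamma PM+\Delta Z^1$. Then $G=PG$, so $|\langle M,G\rangle|\le\sqrt q\,\|G\|_F$.

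## 3 Rank Analysis Below the Threshold

When $X^j$ has rank at most one, write

$$X^j=\pm w_jw_j^T,\qquad w_j=\omega_ju+a_j,\qquad \omega_j\ge0,\quad a_j\perp u .$$

Put $t_j=|a_j|^2$ and $\ell_j=\tau-u^TW^ju\ge0$. Each of $|\omega_j^2-\bar x_j|$, $\omega_j|a_j|$ and $t_j$ is at most $\|\Delta X^j\|_F$. By (5), $q\omega_j^2\le2q+\|N\|(\omega_j^2+t_j)$, so $\omega_j^2\le3+t_j$. Define

$$V_k=\max_{1\le j\le k+1}\|\Delta Z^j\|_F^2+\sum_{j=1}^k\big(\|P\Delta X^j\|_F^2+\tau t_j+\bar x_j\ell_j\big).$$

**Theorem 3.1.** *Suppose that $X^1,\dots,X^k$ have rank at most one. Then, for $1\le j\le k$,*

$$\|Z^{j+1}-Z^*\|_F^2\le\|Z^j-Z^*\|_F^2-\|P(X^j-M)\|_F^2-\tau t_j-\ell_j, \tag{15}$$

$$V_k\lesssim m^2+\sum_{i\le k}|c_i\langle X^i,N\rangle|, \tag{16}$$

$$\|\Delta X^j\|_F^2\le V_k\lesssim d_k^2:=m^2+\min\Big\{1,\ \frac{k'^2}n,\ \frac{k'}{n\tau}\Big\}. \tag{17}$$

**Proof.** By (9), $\langle X^j,W^j-W^*\rangle\ge\tau t_j/2$. Therefore

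$$\langle X^j-M,W^j-W^*\rangle\ge\tfrac12\tau t_j+\ell_j,\qquad \langle\Delta X^j,\Delta W^j\rangle\ge\tfrac12\tau t_j+\bar x_j\ell_j-c_j\langle X^j,N\rangle .$$

Inequality (4) now gives (15) and (16). The first inequality in (17) holds because $Q\Delta X^j=Q\Delta Z^{j+1}$.

Sum (15), and use (14), $\|\bar Z^j-Z^*\|_F=|\zeta_j|\le1$ and $q\sum_{j\ge1} e_j^2\le1$. This gives $V_k\lesssim1+m^2$.

Next, $|\langle X^j,N\rangle|=|\langle\Delta X^j,N\rangle|\lesssim\nu\sqrt{V_k}$. So (12) and (16) give $V_k\lesssim m^2+k'^2/n$.

Also $|\langle X^j,N\rangle|\lesssim\nu(\sqrt{t_j}+t_j)$. By the Cauchy–Schwarz inequality,

$$V_k\lesssim m^2+\sqrt{k'V_k/(n\tau)}+V_k/(\tau\sqrt n).$$

If $b<1/2$, this yields $V_k\lesssim m^2+k'/(n\tau)$. If $b\ge1/2$, the third entry of the minimum in (17) is redundant. $\Box$

We next show that the vectors $a_j$ are, in total, no larger in $|\cdot|_\diamond$ than in $|\cdot|$, up to a factor $n^{o(1)}$. Let $\tau_0=n^{-\eta}\tau$, where $\eta>0$ will be chosen in terms of $\alpha,b$. Call an index $j\ge1$ *regular* if

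$$X^j=w_jw_j^T,\qquad |a_j|_\diamond\le\tfrac12|w_j|,\qquad \big[\Pi(Z^j-(1-q)X^{j-1})\Pi\big]\le\tau_0 .$$

For such an index, $|a_j|_\diamond\le\omega_j\le|w_j|\le3$.

Let $\Pi_1$ be the orthogonal projection onto $\{u,\psi\}^\perp$, and choose a matrix $\Lambda$ with $|\Lambda y|=|\Pi_1y|_\diamond$ for all $y$. Put

$$U^j=\Lambda X^j,\qquad F_j=\Lambda(PZ^j)u,\qquad g_j=\Lambda(RX^j)u .$$

**Lemma 3.2.** *Let $b<1/2$, let all indices $j<k$ be regular, and put $T=\sum_{j<k}t_j$. Then*

$$\sum_{j<k}|a_j|_\diamond^2\lesssim T,\qquad \|U^{k-1}\|_F^2+|F_k|^2/p\lesssim\tau T .$$

**Proof.** We have $\Lambda u=\Lambda Nu=0$. Hence $F_1=0$ and

$$F_{j+1}=F_j-qU^ju-g_j,\qquad |g_j|=\big|\Lambda\big(R(X^j-\omega_j^2M)\big)u\big|\lesssim\nu\omega_j|a_j|_\diamond . \tag{18}$$

Applying $\Lambda$ to $Z^jw_j=X^jw_j+\tau w_j$ gives

$$(U^j-(1-q)U^{j-1})w_j+\tau\Lambda w_j=\omega_jF_j+r_j, \tag{19}$$

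where $r_j=\Lambda(Z^j-(1-q)X^{j-1})a_j-\omega_jg_{j-1}$. Define

$$\mathcal A^2=\sum_{j<k}|a_j|_\diamond^2,\quad \mathcal F^2=\sum_{j<k}\omega_j^2|F_j|^2,\quad \mathcal E_j=(1-q)\|U^{j-1}\|_F^2+\frac{|F_j|^2}q,\quad \mathcal E=\max_{j\le k}\mathcal E_j .$$

Regularity gives $(\sum_{j<k}|r_j|^2)^{1/2}\lesssim(\tau_0+\nu)\mathcal A\ll\tau\mathcal A$.

Expand $|F_{j+1}|^2$ by (18). Eliminate $\langle F_j,U^ju\rangle$ using the inner product of (19) with $\Lambda w_j$. After dropping nonpositive terms, we obtain

$$\mathcal E_{j+1}-\mathcal E_j\le-2\tau|\Lambda w_j|^2+2\langle r_j,\Lambda w_j\rangle+2\langle U^ju-F_j/q,\ g_j\rangle+|g_j|^2/q .$$

Since $\mathcal E_1=0$, summation yields

$$\mathcal E+\tau\sum_{j<k}|\Lambda w_j|^2\lesssim(\tau_0+\nu)\mathcal A^2+\frac\nu p\mathcal A\mathcal F . \tag{20}$$

To bound $\mathcal F$, take the inner product of (19) with $\omega_jF_j$. With $\Phi^j=F_j(X^ju)^T$, this gives

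$$\mathcal F^2\lesssim\Big|\sum_{j<k}\langle U^j-U^{j-1},\Phi^j\rangle\Big|+(\tau+p)\mathcal A\mathcal F .$$

Sum by parts. The boundary term is $\lesssim\sqrt p\,\mathcal E$. By (5) and (18),

$$\|\Phi^{j+1}-\Phi^j\|_F\lesssim p|a_j|_\diamond+\sqrt p\,|F_j|,\qquad \|U^j\|_F\lesssim\omega_j|a_j|_\diamond .$$

So the remaining sum is $\lesssim p\mathcal A^2+\sqrt p\,\mathcal A\mathcal F$, and

$$\mathcal F\lesssim(\tau+\sqrt p)\mathcal A+p^{1/4}\sqrt{\mathcal E}.$$

Insert this in (20) and use Young's inequality. Both $\nu(\tau+\sqrt p)/p$ and $\nu^2/p^{3/2}$ are $\ll\tau$. Hence

$$\mathcal E+\tau\sum_{j<k}|\Lambda w_j|^2\ll\tau\mathcal A^2 .$$

On the other hand, $|\psi|_\diamond\lesssim1$ gives $\mathcal A^2\lesssim\sum_{j<k}|\Lambda w_j|^2+T$. Both assertions follow. $\Box$

We can now prove the first half of the main result.

**Theorem 3.3.** *Under Assumption 2.1, let $b<\phi(\alpha)$. With probability tending to one, every iterate $X^k$ of Algorithm 2.2 is positive semidefinite of rank at most one, and $X^k\to M$.*

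**Proof.** We have $\tau\gg n^{-1/2}$, and one of the following holds:

(a) $b<\alpha/2$;  (b) $b<1/3$;  (c) $1/3\le b<1-2\alpha$.

In case (c), $\alpha<1/3$ and $\tau\ll p$. Assume that all $j<k$ are regular. We show that $k$ is regular. Write $d=d_k$ and $T=\sum_{j<k}t_j$, so that $\tau T\lesssim d^2$.

*Step 1: $pT\ll\tau$.* In cases (a) and (b), this follows from

$$pd^2\le\frac{\tau^2}{np}+\min\Big\{p,\frac1{n\tau}\Big\}\ll\tau^2 . \tag{21}$$

In case (c), $d_j\lesssim j'/\sqrt n\ll pj'$. For $2\le j<k$, (11) then gives $\omega_j^2\gtrsim pj'$, so $t_j\lesssim\|\Delta X^j\|_F^2/(pj')$. Treating $j=1$, $2\le j\le1/p$ and $j>1/p$ separately, we get

$$T\lesssim n^{-1/2}+\frac1{np^3}+\sum_{j<k}\|\Delta X^j\|_F^2 .$$

By (8),

$$q\|\Delta X^j\|_F^2\lesssim\|P\Delta X^j\|_F^2+\nu\big(\|\Delta X^j\|_F^2+|a_j|_\diamond^2\big).$$

By (17) and Lemma 3.2, the last sum is thus $\lesssim1/(np^3)+(\nu/p)T$. Hence $pT\lesssim pn^{-1/2}+1/(np^2)\ll\tau$.

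*Step 2: the form of $Z^k$.* Lemma 3.2 gives

$$\omega_{k-1}|a_{k-1}|_\diamond\lesssim\|U^{k-1}\|_F+\omega_{k-1}|a_{k-1}|\lesssim d .$$

So $\|\Delta X^{k-1}\|_\diamond\lesssim d$.

Put $C=B^k-c_kM-S^*$. Then $PC=\Delta Z^k-\Delta X^{k-1}$ has Frobenius norm $\lesssim d$. Pair it with $PM$ and with $P(\psi u^T+u\psi^T)$. By (8), the components of $(PC)u$ along $u$ and $\psi$ are $\lesssim\sqrt p\,d$. The same bound holds for

$$\Lambda(PC)u=F_k-qU^{k-1}u-g_{k-1}.$$

Thus $q|Cu|_\diamond\lesssim\sqrt p\,d+\nu\|C\|_\diamond$. By (6) and Lemma 3.2, $\|\Pi C\Pi\|_\diamond\lesssim T$. Since $\|C\|_\diamond\lesssim|Cu|_\diamond+\|\Pi C\Pi\|_\diamond$, we obtain $\|C\|_\diamond\lesssim d/\sqrt p+T$.

With $\kappa=\tau+qc_k$, equation (6) becomes

$$Z^k=X^{k-1}+G,\qquad G=\kappa M+qC+E,\qquad E=W^*-\tau M+c_kN+RC .$$

Here $[E]\lesssim\tau\nu/p+(1+d)/\sqrt n+\nu T\ll\tau$. The power savings in this estimate and in Step 1 do not depend on $\eta$. For $\eta$ small enough, we therefore have

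$$[\Pi G\Pi]+q|a_{k-1}|_\diamond^2\le\tau_0,\qquad [G-\kappa M]\lesssim\sqrt p\,d+\tau_0, \tag{22}$$

$$[Z^k-(\bar x_k+\tau)M]\lesssim d+\tau_0 . \tag{23}$$

The third condition of regularity follows from (22). For the other two, put $h=q(k'+c_k^2)\lesssim1$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Z^k$.

*Step 3: the case $\tau^2>16qh$.* Here $\tau>4q$, which excludes (c). By (21) and (22), $\epsilon:=[G-\kappa M]\ll\tau$. Also $3\tau/4\le\kappa\le5\tau/4$.

Put $\sigma=|w_{k-1}|^2$. The matrix $X^{k-1}+\kappa M$ is positive semidefinite. Its second eigenvalue is at most $\kappa/4$, because $|a_{k-1}|\le|w_{k-1}|/2$. So $\mu_2<\tau$ and $\mu_n>-\tau$, and $X^k=w_kw_k^T$.

Suppose $w_k\ne0$. Then $\mu_1\ge\sigma+\tau/2$. This is clear if $\sigma=0$, and otherwise follows from the Rayleigh quotient at $w_{k-1}$. The equation $\mu_1a_k=\Pi Z^kw_k$, with $[\Pi]\le3$, gives

$$(\sigma+\tau/2)|a_k|_\diamond\le\tfrac12\sigma|w_k|+3\epsilon\big(\sqrt2\,|w_k|+|a_k|_\diamond\big).$$

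Hence $|a_k|_\diamond\le|w_k|/2$.

*Step 4: the case $\tau^2\le16qh$.* Now $\tau\lesssim\sqrt p$, which excludes (a). We first check that

$$d\ll h,\qquad \sqrt p\,d^2h^{-3/2}\ll\tau . \tag{24}$$

In case (b), (12) gives $|c_k|\lesssim k'$, so $\tau\lesssim pk'$. Consequently $m^2\lesssim k'/(n\tau)$, and $d^2\lesssim k'/(n\tau)\ll k'\tau^2$. The bounds $h\gtrsim pk'$ and $h\gtrsim\tau^2/p$ give $h^2\gtrsim k'\tau^2$ and $h^{3/2}\gtrsim\sqrt p\,k'\tau$, proving (24).

In case (c), $d/h\lesssim1/(p\sqrt n)\ll1$. The second quantity in (24) equals $\sqrt{ph}\,(d/h)^2\lesssim1/(np^2)\ll\tau$.

If $k\le2$, then $\tau\lesssim p$ and $d\lesssim n^{-1/2}\ll\tau$. So (23) gives $|\mu_2|,|\mu_n|\ll\tau$ and $\mu_1\gg d+\tau_0$.

Let $k\ge3$. By (11) and (12), $\bar x_{k-1},\bar x_k\gtrsim h$. Hence $\hat w=w_{k-1}/|w_{k-1}|$ is defined and $|\hat w-u|\lesssim d/h$. By (23),

$$\mu_1\ge\hat w^TZ^k\hat w\gtrsim h+\tau\gg d+\tau_0 .$$

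Let $\hat\Pi=I-\hat w\hat w^T$, so that $\hat\Pi Z^k=\hat\Pi G$. From (22), we have $\|G\|\lesssim\sqrt{ph}$ and

$$\|\hat\Pi G\|\lesssim\tau_0+d\sqrt{p/h},\qquad \|\hat\Pi G\hat\Pi\|\lesssim\tau_0+\sqrt p\,d^2h^{-3/2}.$$

Use interlacing for $\mu_2$ and completion of the square for $\mu_n$. Since $p\lesssim h$, (24) gives

$$|\mu_2|,|\mu_n|\le\|\hat\Pi G\hat\Pi\|+\frac{\|\hat\Pi G\|^2}{\hat w^TZ^k\hat w}\ll\tau .$$

Whether $k\le2$ or $k\ge3$, we conclude that $X^k=w_kw_k^T$. By (23), $\mu_1|a_k|_\diamond\lesssim(d+\tau_0)(|w_k|+|a_k|_\diamond)$, so $|a_k|_\diamond\le|w_k|/2$. This completes the induction.

Finally, (15) gives $t_k\to0$ and $P(X^k-M)\to0$. Hence $X^k-\omega_k^2M\to0$ and $\omega_k^2\to1$. $\Box$

## 4 Rank Analysis Above the Threshold

The next lemma shows that the oscillation of the reference trajectory must excite the direction $\psi$.

**Lemma 4.1.** *Suppose that $\alpha/2<b\le1/2$ and all iterates have rank at most one. Let $K$ be an integer with $p^{-1/2}\ll K\le1/p$ and $K\ll n\tau$, and put $L=\min\{K,1/\tau\}$. Then*

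$$V_{2K}\lesssim\frac{KL}n\ll1,\qquad \sum_{k\le K}|\psi^TX^k\psi|\gtrsim\frac{KL^2}n .$$

**Proof.** Since $L\gg p^{-1/2}$, we have $m^2\ll1/(np)\ll KL/n$. The first assertion follows from (17). It implies $\omega_k^2\le3$ for $k\le2K$.

Put $V=V_K$, $\Psi=(\psi u^T+u\psi^T)/2$, and

$$y_k=\psi^TX^ku,\quad \pi_k=\langle P\Psi,\Delta Z^k\rangle,\quad \rho_k=\langle R\Psi,\Delta X^k\rangle,\quad f_k=\langle\Psi,\Delta W^k\rangle=\psi^TW^ku-\nu c_k .$$

Pairing $\Delta Z^{k+1}=Q\Delta X^k+P\Delta W^k$ with $P\Psi$ and with $\Psi$ gives

$$\pi_{k+1}=\pi_k-qy_k-\rho_k,\qquad y_{k+1}+f_{k+1}=(1-q)y_k-\rho_k+\pi_{k+1}.$$

With $J_k=c_ky_k+e_k\pi_k/q$, these equations and (10) yield

$$c_{k+1}f_{k+1}=J_k-J_{k+1}-q(c_k+c_{k+1})y_k-(c_{k+1}+e_k/q)\rho_k . \tag{25}$$

Multiply (25) by $\sqrt p$ and sum over $1\le k<K$. We have $|y_k|\le\sqrt V$, $|\pi_k|\lesssim\sqrt{pV}$ and $|\rho_k|\lesssim\nu\sqrt V$. So the right side is $\lesssim\sqrt V+K\sqrt{V/n}$ in absolute value.

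On the left, $\sqrt p\,\nu\sum c_k^2\gtrsim K/\sqrt n$ by (13). Moreover,

$$|\psi^TW^ku|^2\le\tau^2-(u^TW^ku)^2\le2\tau\ell_k,$$

and $pc_k^2\lesssim\bar x_k$ by (11). Thus $\sqrt p\sum|c_k\psi^TW^ku|\lesssim\sqrt{K\tau V}$. Since $V\ll1$, we obtain $K/\sqrt n\lesssim(1+\sqrt{K\tau})\sqrt V$, that is,

$$V\gtrsim KL/n . \tag{26}$$

On the other hand, (16) gives

$$V\lesssim m^2+n^{-1/2}\sum_{k\le K}|y_k|+n^{-1/2}\sum_{k\le K}\sqrt{\bar x_k}\,t_k .$$

The first term is $\ll V$ by (26). If $b<1/2$, the last term is $\lesssim V/(\tau\sqrt n)\ll V$. If $b=1/2$, then $L=K$. The bounds $t_k\le\sqrt V$ and $\bar x_kt_k\le2V$, with (26), then make the last term $\lesssim Kn^{-1/2}V^{3/4}\lesssim V^{5/4}\ll V$.

Hence $\sum_{k\le K}|y_k|\gtrsim KL/\sqrt n$. Since $y_k^2=\omega_k^2|\psi^TX^k\psi|$, the Cauchy–Schwarz inequality finishes the proof. $\Box$

The second half of the main result follows.

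**Theorem 4.2.** *Under Assumption 2.1, let $b>\phi(\alpha)$. With probability tending to one, some iterate $X^k$ of Algorithm 2.2 has rank at least two.*

**Proof.** Suppose that all iterates have rank at most one.

First let $b>1/2$. By the formula for $\zeta_k$, some $k\lesssim p^{-1/2}$ has $qc_k^2\ge1/2$. For this $k$, (17) gives $\|\Delta W^k\|_F\lesssim(np)^{-1/2}\ll1$. Also $\|W^k\|_F,\|W^*\|_F\le\tau\sqrt n\ll1$. Hence $\|c_kN\|_F\ll1$, which contradicts $\|N\|_F^2=q(1-q)$.

It remains to treat $\max\{1-2\alpha,1/3,\alpha/2\}<b\le1/2$. Fix a small $\varepsilon>0$ depending on $\alpha,b$.

*Step 1: late iterates are positive semidefinite.* Apply Lemma 4.1 with $K_1=\lceil n^\varepsilon p^{-1/2}\rceil\le1/\tau$. It gives

$$\tau\sum_{k\le K_1}t_k\gtrsim\frac{\tau K_1^3}n\ge m^2\frac{\sqrt p}\tau\gg m^2 .$$

For $k\le K_1$, we have $|\langle PM,X^k-M\rangle+qe_k|\le\|PM\|\,\|\Delta X^k\|_*\ll q$. By (13),

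$$\sum_{k\le K_1}\|P(X^k-M)\|_F^2\ge\frac1q\sum_{k\le K_1}\langle PM,X^k-M\rangle^2\gtrsim pK_1\gg p .$$

Thus (14) and (15) give $\|Z^k-Z^*\|_F<1$ for all $k>K_1$. Then $u^TZ^ku>\tau$, so the only nonzero eigenvalue of $X^k$ is positive.

*Step 2: the component along $\psi$ accumulates.* Set

$$K=\lfloor\min\{1/p,\ n^{1-\varepsilon}\tau\}\rfloor,\qquad L=\min\{K,1/\tau\},\qquad \Theta=pKL^2/n .$$

For small $\varepsilon$, we have $K>K_1$, Lemma 4.1 applies, and

$$\frac\Theta\tau\gtrsim\min\Big\{\frac1{np^2\tau},\ \frac1{n\tau^3},\ \frac{n^{-\varepsilon}p}{\tau^2},\ n^{2-3\varepsilon}p\tau^2\Big\}\gg n^{2\varepsilon}. \tag{27}$$

The four entries are large because $b>1-2\alpha$, $b>1/3$, $b>\alpha/2$ and $n^2p\tau^2\ge np$, respectively.

Put $z_k=\psi^TX^k\psi$. The early iterates satisfy

$$p\sum_{j\le K_1}|z_j|\le pV_{K_1}/\tau\lesssim n^{2\varepsilon}/(n\tau)\le n^{2\varepsilon}\tau\ll\Theta .$$

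All later $z_j$ are nonnegative. By Lemma 4.1,

$$q\sum_{j<k}z_j\gtrsim\Theta\qquad\text{for }k>K. \tag{28}$$

*Step 3: the accumulation contradicts $\|W^k\|\le\tau$.* Let $K<k\le2K$. We have

$$\sum_{j\le2K}t_j\le\frac{V_{2K}}\tau,\qquad \sum_{j\le2K}\omega_j|a_j|\lesssim\min\Big\{K\sqrt{V_{2K}},\ \sqrt{KV_{2K}/\tau}\Big\}.$$

Both sums are $\lesssim KL/\sqrt n$. With $s=u^TB^ku$, equation (6) therefore gives $\|B^k-sM\|_*\lesssim KL/\sqrt n$.

By (5) and (6), $\|PB^k\|\le\tau+\sqrt q$. Since $u^T(PB^k)u=qs+\langle N,B^k-sM\rangle$, it follows that $|s|\lesssim p^{-1/2}+KL/\sqrt n$. By (8),

$$|\psi^T(RB^k)\psi|\le\|R(\psi\psi^T)\|\,\|B^k\|_*\lesssim n^{-1/2}+\sqrt p\,KL/n\ll\Theta .$$

Now (6) and $\|W^k\|\le\tau$ give

$$z_k-\tau\le\psi^TZ^k\psi=(1-q)z_{k-1}-q\sum_{j<k}z_j+\psi^T(RB^k)\psi .$$

By (27) and (28), $z_{k-1}-z_k\gtrsim\Theta$ for $K<k\le2K$. As $z_{2K}\ge0$, we get $z_K\gtrsim K\Theta\gg K/\sqrt n$. But $z_K\le\sqrt{V_K}\lesssim K/\sqrt n$, a contradiction. $\Box$

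**Example.** Let $\beta=n^{0.4}$. With probability tending to one, the rank never exceeds one if $\alpha<0.3$ or $\alpha>0.8$, and it does exceed one if $0.3<\alpha<0.8$. For the same matrix and penalty, one eigenpair per iteration therefore suffices with about $n^{1.1}$ or $n^{1.9}$ observations, but not with about $n^{1.5}$.

## 5 Conclusions

For symmetric rank-one completion under Assumption 2.1, the iterates of Algorithm 2.2 keep rank at most one for penalty exponents below $\phi(\alpha)$ and fail to do so above it. Thus the advice in [14] to use a small penalty has a sharp quantitative form in this model. Every $b<1/3$ is safe for all $\alpha\in(0,1)$, and no $b>1/3$ is.

The theorems do not cover the boundary $b=\phi(\alpha)$. They also do not cover the higher ranks, nonsymmetric sampling and random starts used in the experiments of [14]. Symmetry enters the converse through the common sign of the terms in (28). Whether the same four regimes occur without it remains open.
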